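# The Batch Size of Gradient-Free Multiobjective Descent: A Sharp Lower Bound and a Method That Avoids It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods for $m$ objectives on $\mathbb R^n$, each $L$-Lipschitz, that average $N$ two-point gradient estimates of radius $\delta$ and choose convex weights from the Gram matrix of the averages. We prove that every scale-invariant rule taking different values at two points of continuity can stall at a Goldstein stationarity level of order $L\min\{1,\sqrt{n/N}\}$, even with convex objectives and exact values. This holds for $n,N$ above a constant depending on the rule, large initial gaps, and nonincreasing stepsizes of at most $\delta/(L\sqrt n)$. For fixed $m$, the method of Zhao, You and Chen attains this level. We then give a method that uses one direction per step and only stochastic two-point evaluations of Lipschitz sample functions. With high probability it returns a point that is no worse than the initial point in any objective, together with a weighted sum for which that point is $(\delta,\epsilon)$-Goldstein stationary. Up to logarithms it needs $nL^2\Delta_*\delta^{-1}\epsilon^{-3}+nL^4\epsilon^{-4}$ queries, where $\Delta_*$ is the largest possible simultaneous decrease of the objectives.

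**Keywords.** Nonsmooth multiobjective optimization, Gradient-free method, Goldstein stationarity, Batch size, Lower bound.

## 1. Introduction

A Pareto stationary point can be found by minimizing any fixed weighted sum of the objectives, but this may make some objectives much worse than they were initially. Multiobjective descent methods [8] therefore adapt the weights to the current gradients. Gebken and Peitz [10] developed this approach for Lipschitz objectives using Goldstein subdifferentials.

For one Lipschitz objective accessed through its values, Lin, Zheng and Jordan [13] find a $(\delta,\epsilon)$-Goldstein stationary point with $O(n^{3/2}\delta^{-1}\epsilon^{-4})$ evaluations. Kornowski and Shamir [12] improved this to $O(n\delta^{-1}\epsilon^{-3})$ using the online-to-nonconvex conversion of [5]; see [18] for lower bounds. Both methods need only one random direction per step. Zhao, You and Chen [19] gave a multiobjective counterpart of [13]. It averages a batch of estimates for each objective and moves against the shortest convex combination of the averages. Their analysis requires batch sizes with summable reciprocals. It leaves open how large the batches must be, and whether the better single-objective rate is compatible with protecting every objective.

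For smooth problems with noisy gradients, adaptive weights are known to create a bias [15], and this can prevent convergence [7, 20]. The known remedies include growing batches [4, 15] and averaging across iterations [7, 20]. Boudou et al. [3] show that only affine aggregation preserves monotonicity. In the setting of [19], however, values are exact, all objectives share the same directions, and the only noise is generated by the algorithm itself.

We prove two main results.

1. **The necessary batch size.** For every adaptive rule in the sense of Definition 4.1, accuracy $\epsilon$ requires batches of order $nL^2/\epsilon^2$, even on convex problems (Theorem 4.5). This assumes that $n$ and $N$ exceed a constant, that the initial gap is large, and that the stepsizes are nonincreasing and at most $\delta/(L\sqrt n)$. For constant parameters in this range and fixed $m$, it yields the exact complexity of the method of [19] (Corollary 4.6). We also show that the bound stated in [19] cannot hold uniformly in $m$ (Proposition 4.3).

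2. **A faster method.** Theorem 5.1 gives a point no worse than the initial one and a stationarity certificate for an explicit weighted sum, from stochastic two-point evaluations. Up to logarithms, the cost is the single-objective bound of [12] plus a term independent of $\delta$ and of the gap.

Applying [12] to a fixed weighted sum gives the certificate but does not protect the objectives. Applying it to $\max_i(F_i-F_i(x^0))$ requires exact values and gives only the weaker certificate of [10, 19].

Section 2 defines the stationarity measures and Section 3 collects the smoothing estimates. Sections 4 and 5 prove the two main results.

## 2. Preliminaries

Consider
$$\min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x)),\qquad m\ge2,\tag{2.1}$$
where each $F_i$ is $L$-Lipschitz. Let $\triangle$ be the unit simplex of $\mathbb R^m$, and put $F_\lambda=\sum_i\lambda_iF_i$ for $\lambda\in\triangle$. The closed Euclidean unit ball is $\mathbb B$.

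**Definition 2.1.** For a Lipschitz function $h$ with Clarke subdifferential $\partial h$, let $\partial_\delta h(x)=\operatorname{conv}\bigcup_{y\in x+\delta\mathbb B}\partial h(y)$. Define
$$\mu_\delta(x)=\operatorname{dist}\Big(0,\operatorname{conv}\bigcup_i\partial_\delta F_i(x)\Big),\qquad \nu_\delta(x,\lambda)=\operatorname{dist}\big(0,\partial_\delta F_\lambda(x)\big).$$

The criterion of [10, 19] is $\mu_\delta(x)\le\epsilon$. Clarke's sum rule gives $\mu_\delta(x)\le\nu_\delta(x,\lambda)\le L$. We prove lower bounds for $\mu_\delta$ and upper bounds for $\nu_\delta$, so each result applies to both.

**Example 2.2.** Let $F_1=x_2+2x_1+|x_1|$ and $F_2=-x_2+x_1-2|x_1|$. Then $\nabla F_1=(1,1)$ for $x_1<0$ and $\nabla F_2=(-1,-1)$ for $x_1>0$, so $\mu_\delta(0)=0$. Yet both objectives decrease along $(-1,0)$, and $\nu_\delta(0,\lambda)>0$ for every $\lambda$.

## 3. Randomized Smoothing

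For $\rho>0$, let $h^\rho(x)=\mathbb E\,h(x+\rho u)$ with $u$ uniform on $\mathbb B$. For $w$ uniform on the unit sphere, put
$$g_\rho(h,x,w)=\frac n{2\rho}\big(h(x+\rho w)-h(x-\rho w)\big)w .$$

**Lemma 3.1** ([6, 13]). If $h$ is $L$-Lipschitz, then $|h^\rho-h|\le\rho L$, the gradient $\nabla h^\rho$ is $L\sqrt n/\rho$-Lipschitz, and $\mathbb E\,g_\rho(h,x,w)=\nabla h^\rho(x)\in\partial_\rho h(x)$.

**Lemma 3.2.** Let $g_t=g_\rho(h_t,y_t,w_t)$, $1\le t\le T$, be adapted to a filtration $(\mathcal F_t)$. Suppose that $h_t$ is $L$-Lipschitz and that $w_t$ is independent of $(\mathcal F_{t-1},h_t,y_t)$. Let $u_t\in\mathbb B$ be $\mathcal F_{t-1}$-measurable, and put $\tilde g_t=g_t-\mathbb E[g_t|\mathcal F_{t-1}]$. There is a universal $C$ such that, for $\ell\ge1$, with probability at least $1-e^{-\ell}$,
$$\Big\|\sum_t\tilde g_t\Big\|+\Big|\sum_t\langle\tilde g_t,u_t\rangle\Big|\le CL\big(\sqrt{T(n+\ell)}+n+\ell\big),\qquad\sum_t\|g_t\|^2\le CnL^2(T+\ell).$$

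*Proof.* Write $g_\rho(h,x,w)=n\,a(w)w$. The function $a$ is odd and $L$-Lipschitz. By concentration on the sphere [17, Chapter 5], $\sqrt n\,a(w)/L$ and $\sqrt n\langle w,u\rangle$, for $u\in\mathbb B$, are sub-Gaussian with universal constants. Hence $\langle g_t,u\rangle/L$ and $\|g_t\|^2/(nL^2)$ are conditionally sub-exponential with universal constants. Bernstein's inequality for martingale differences gives the two scalar bounds. A union bound over a $1/2$-net of the sphere, of size at most $5^n$, gives the vector bound. □

## 4. Convergence Analysis of Batch Methods

**Definition 4.1.** A *rule* is a Borel map $\Lambda$ from the positive semidefinite $m\times m$ matrices to $\triangle$ such that $\Lambda(tM)=\Lambda(M)$ for all $t>0$. It is *adaptive* if it takes different values at two points of continuity.

The *minimum-norm rule* of [19] selects a minimizer of $\lambda^\top M\lambda$ over $\triangle$. It is continuous at positive definite matrices and is adaptive. Many other weighting schemes also depend only on the Gram matrix; see [16].

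> **Algorithm 1: Batch method with rule $\Lambda$**
>
> **Input:** $x^0$, radius $\delta$, batch size $N$, prescribed stepsizes $\eta_k>0$.
>
> **for** $k=0,1,\dots$ **do**
> 1. Draw independent uniform unit vectors $w_1,\dots,w_N$.
> 2. Form the matrix $G^k$ with columns $g_i^k=\frac1N\sum_jg_\delta(F_i,x^k,w_j)$.
> 3. Set $\lambda^k=\Lambda((G^k)^\top G^k)$, $d^k=G^k\lambda^k$ and $x^{k+1}=x^k-\eta_kd^k$.

We first adapt the argument of [19] to a fixed batch size.

**Theorem 4.2.** Suppose that $F_1(x^0)-\inf F_1\le\Delta$, $N\ge n+\ln m$ and $\eta_k\le\delta/(2L\sqrt n)$. With the minimum-norm rule and a universal $C$,
$$\frac{\sum_{k<K}\eta_k\,\mathbb E\,\nu_\delta(x^k,\lambda^k)^2}{\sum_{k<K}\eta_k}\le\frac{4(\Delta+\delta L)}{\sum_{k<K}\eta_k}+\frac{CL^2(n+\ln m)}N .$$

*Proof.* Let $e_k=\max_i\|g_i^k-\nabla F_i^\delta(x^k)\|$. Lemma 3.2, a union bound over $i$, and integration of the tail give $\mathbb Ee_k^2\le CL^2(n+\ln m)/N$. Since $\langle g_1^k,d^k\rangle\ge\|d^k\|^2$, Lemma 3.1 yields
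$$F_1^\delta(x^{k+1})-F_1^\delta(x^k)\le-\tfrac34\eta_k\|d^k\|^2+\eta_ke_k\|d^k\|\le-\tfrac12\eta_k\|d^k\|^2+\eta_ke_k^2 .$$
Sum over $k$ and use $\nu_\delta(x^k,\lambda^k)^2\le2\|d^k\|^2+2e_k^2$. □

The bound in [19, Theorem 4.3] contains no $m$. Its derivation overlooks the dependence of the weights on the estimation errors, and some dependence on $m$ is in fact necessary.

**Proposition 4.3.** Let $K\ge2$, $\eta>0$ and $n=\lceil C\ln K\rceil$, with $C$ a large universal constant. There are finitely many $\sqrt2$-Lipschitz objectives with $F_i(0)-\inf F_i\le4$ for which the following holds. The minimum-norm method with $x^0=0$, $\delta=1$, stepsize $\eta$ and batch sizes $(k+1)^2$ has $\mu_1(x^k)\ge1$ for all $k<K$ with probability at least $1/2$.

*Proof.* Write $x=(x_1,x')$ and put $\kappa=1/(2n\eta K)$. Take the objectives $\max\{x_1,-2\}+\varphi(x')$. Here $\varphi$ ranges over a finite $\kappa$-net, for the uniform norm on $\|x'\|\le2$, of the $1$-Lipschitz functions bounded by $1$.

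With probability at least $1-2K^5e^{-n/32}\ge1/2$, all $K$ batches satisfy $|w_{j,1}|\le1/4$ and $|\langle w_j,w_l\rangle|\le1/4$ for $j\ne l$. Within each batch, the points $\pm w_j'$ are then at mutual distance at least $1$.

Suppose that the current iterate has $\|x\|\le1/2$. The assignment $\varphi(x'\pm w_j')=\mp w_{j,1}$ extends to a $1$-Lipschitz function bounded by $1$, and it makes every sampled difference vanish. Thus some member of the net has an estimate of norm at most $n\kappa$, and so $\|d^k\|\le n\kappa$. By induction, $\|x^k\|\le1/2$ for all $k\le K$. Every subgradient within distance $1$ of these iterates has first coordinate $1$. □

For $\eta\asymp n^{-1/2}$, the bound stated in [19] would instead give an expected measure of $O(n^{3/4}K^{-1/2})$, which tends to zero.

We now show that the term $nL^2/N$ in Theorem 4.2 is unavoidable for every adaptive rule. A function can have zero smoothed gradient and still contribute order $n/N$ to the Gram matrix. We make this contribution depend on the side of a plane on which the iterate lies. The rule then switches between two weight vectors like a relay, and the relay sustains an oscillation.

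Let $\mathbf 1=(1,1,1)$, $H=\operatorname{diag}(1,2,3)$, $c=(11,-10,3)$ and $\sigma^*=(\frac13,\frac35,\frac79)$. The return-map computation below is standard for relay systems [11].

**Lemma 4.4.** For each $\beta\ge1$ there are $\zeta>0$ and a compact set $\mathcal T\subset\mathbb R^3$, disjoint from the line $\mathbb R\mathbf 1$, with the following property. Any finite sequence
$$\sigma^0=\sigma^*,\qquad\sigma^{k+1}=\sigma^k+h_k\big(H(\theta_k\mathbf 1-\sigma^k)+e^k\big)$$
lies in $\mathcal T$, provided that

(i) $0<h_k\le\zeta$ and $|\theta_k|\le\beta$;

(ii) $\theta_k=-\operatorname{sign}\langle c,\sigma^k\rangle$ whenever $|\langle c,\sigma^k\rangle|\ge\zeta$;

(iii) $\|\sum_{j\in I}h_je^j\|\le\zeta(1+\sum_{j\in I}h_j)$ for every interval $I$ of indices.

*Proof.* Consider the inclusion
$$\dot\sigma\in H(\Theta(\sigma)\mathbf 1-\sigma),\tag{4.1}$$
where $\Theta(\sigma)=\{-\operatorname{sign}\langle c,\sigma\rangle\}$ off the plane $c^\perp$ and $\Theta(\sigma)=[-\beta,\beta]$ on it. Since $\langle c,H\mathbf 1\rangle=0$, every solution satisfies $\frac d{dt}\langle c,\sigma\rangle=-\langle c,H\sigma\rangle$. This equals $\pm4/3$ at $\pm\sigma^*\in c^\perp$. Near these points, solutions are therefore unique and cross the plane transversally.

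Starting from $-\sigma^*$ and writing $r=e^{-t}$, we obtain
$$\sigma(t)=\mathbf 1-\big(\tfrac43r,\tfrac85r^2,\tfrac{16}9r^3\big),\qquad\langle c,\sigma(t)\rangle=-\tfrac43(r-1)(2r-1)(2r-3).$$
The last expression is negative for $1/2<r<1$, and $\sigma(\ln2)=\sigma^*$. This arc and its negative form a periodic orbit $\Gamma$. Equality of all three coordinates would require both $r=5/6$ and $r=9/10$, so $\Gamma$ misses $\mathbb R\mathbf 1$.

Send a point of $c^\perp$ near $-\sigma^*$ to the negative of its next crossing. This smooth map fixes $-\sigma^*$, and by symmetry its square is the return map. Its derivative at $-\sigma^*$ is the restriction to $c^\perp$ of $-W$, where
$$W=\Big(I-\frac{vc^\top}{\langle c,v\rangle}\Big)\operatorname{diag}\big(\tfrac12,\tfrac14,\tfrac18\big),\qquad v=H(\mathbf 1-\sigma^*)=\big(\tfrac23,\tfrac45,\tfrac23\big).$$
The characteristic polynomial of $W$ is $t(t^2+\frac9{16}t-\frac1{64})$, and its roots lie in $(-1,1)$. Hence there are $C_1\ge1$ and $\kappa>0$ such that solutions starting near $\Gamma$ satisfy
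$$\operatorname{dist}(\sigma(t),\Gamma)\le C_1e^{-\kappa t}\operatorname{dist}(\sigma(0),\Gamma).\tag{4.2}$$

Let $\mathcal U$ and $\mathcal T$ be the closed neighborhoods of $\Gamma$ of radii $a$ and $2C_1a$. Choose $a$ so small that (4.2) applies on $\mathcal U$ and $\mathcal T$ misses $\mathbb R\mathbf 1$. Choose $t_0$ with $C_1e^{-\kappa t_0}\le1/2$.

Measure elapsed time by $\sum h_j$. We claim that, for small $\zeta$, a sequence that starts in $\mathcal U$ and satisfies (i)–(iii) stays in $\mathcal T$ up to time $t_0+1$ and lies in $\mathcal U$ during $[t_0,t_0+1]$.

Otherwise, take counterexamples with $\zeta\to0$, each stopped at its first violation. Subtract the partial sums of $h_je^j$, which tend uniformly to zero. The linear interpolations of the resulting sequences are uniformly Lipschitz. The right side of (4.1) has closed graph and compact convex values. By the Arzelà–Ascoli theorem and the convergence theorem for inclusions [1, Section 1.4], a subsequence converges to a solution starting in $\mathcal U$. This solution either reaches distance $2C_1a$ from $\Gamma$, or has distance at least $a$ at a time $t\ge t_0$. Both contradict (4.2).

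Applying the claim repeatedly proves the lemma. □

**Theorem 4.5.** Let $\Lambda$ be an adaptive rule. There are $c_0>0$ and $n_0$, depending only on $\Lambda$, with the following property. For all $n,N\ge n_0$ and $L,\delta>0$, there are $a,\Delta_0>0$ such that for every $\Delta\ge\Delta_0$ one can find convex $L$-Lipschitz objectives and a point $x^0$, with $F_i(x^0)-\inf F_i\le\Delta$ for all $i$, on which Algorithm 1 satisfies
$$\mathbb P\Big(\mu_\delta(x^k)\ge c_0L\min\{1,\sqrt{n/N}\}\text{ for all }k\le K\Big)\ge1-8\sum_{k<K}\exp\Big(-\frac{a\Delta^{1/4}}{\eta_k}\Big)$$
for every $K$ and all nonincreasing stepsizes $\eta_k\le\delta/(L\sqrt n)$.

With a constant stepsize, the failure thus lasts for a number of iterations exponential in $\Delta^{1/4}$. With polynomially decreasing stepsizes it lasts forever, with probability tending to one as $\Delta\to\infty$.

*Proof.* It suffices to treat $\delta=\sqrt n$ with a Lipschitz constant $L_0$ depending only on $\Lambda$. Indeed, the substitution $F(x)\mapsto\frac{L\delta}{L_0\sqrt n}F(\sqrt n\,x/\delta)$ gives the general case, because $\Lambda$ is scale invariant. The normalized stepsizes are at most $1/L_0$, and we may enlarge $L_0$ freely.

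Let $X$ be uniform on the sphere of radius $\sqrt n$, so that $\mathbb EXX^\top=I$. With independent copies $X^j$, the estimates at $x$ are
$$g_i=\mathcal G[A_i],\qquad\text{where}\quad\mathcal G[A]=\frac1N\sum_{j=1}^NA(X^j)X^j,\quad A_i(X)=\frac{F_i(x+X)-F_i(x-X)}2 .$$

Put $\alpha=\gamma\min\{1,\sqrt{n/N}\}$ with $\gamma\in(0,1]$. Then
$$\alpha^2(1+n/N)\le2\gamma^2n/N,\qquad N\alpha^2\ge\gamma^2n_0.\tag{4.3}$$
We will choose $\gamma$ small, then $n_0$ large, and finally a length $R$ large. The positive constants $C,c_1,c_2$ depend only on $\Lambda$. The symbol $o(1)$ refers to $R\to\infty$ with all other parameters fixed.

*Step 1: the objectives.* Let $M^\pm$ be points of continuity of $\Lambda$ with distinct values $p^\pm$. Distinct points of $\triangle$ are linearly independent, so there is $b\in\mathbb R^m$ with $\langle b,p^\pm\rangle=\pm1$. Take $\zeta$ and $\mathcal T$ from Lemma 4.4 for $\beta=\|b\|_\infty$. Fix a smooth $m\times m$ matrix function $S(\sigma)$ of $\langle c,\sigma\rangle$ such that
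$$S(\sigma)=(M^+)^{1/2}\ \text{ if }\langle c,\sigma\rangle\le-\zeta,\qquad S(\sigma)=(M^-)^{1/2}\ \text{ if }\langle c,\sigma\rangle\ge\zeta .$$

Define the odd function $\psi(t)=a_n\big(t/\sqrt{1+t^2}-a_n't\big)$ by the conditions
$$\mathbb E[\psi(X_1)X_1]=0,\qquad\mathbb E\,\psi(X_1)^2=1.\tag{4.4}$$
The coefficients stay bounded for large $n$, since $X_1$ converges, with all its moments, to a standard normal variable. Hence $|\psi'|\le C$ and $|\psi''(t)|\le C(1+t^2)^{-3/2}$. Let $\chi(t)$ be a constant multiple of $\sqrt{1+t^2}$, large enough that
$$\chi''(t)+S_{li}(\sigma)\psi''(t)\ge(1+t^2)^{-3/2}\quad\text{for all }t,\sigma,l,i.\tag{4.5}$$

Write $x=(s,y,z)\in\mathbb R^3\times\mathbb R^m\times\mathbb R^{n-m-3}$, $\sigma=s/R$ and $Y=R^{1/4}$. Define
$$F_i(x)=\alpha R\Big(\tfrac12\langle\sigma,H\sigma\rangle-b_i\langle H\mathbf 1,\sigma\rangle\Big)+\sum_{l=1}^m\Big(\chi(y_l)+S_{li}(\sigma)\psi(y_l)\Big)$$
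on the convex set $\mathcal D'=\{\|\sigma\|\le1+\max_{\mathcal T}\|\cdot\|,\ \|y\|\le2Y\}$.

For large $R$, the gradients on $\mathcal D'$ are bounded by a constant $L_0$. In the Hessian, the $yy$ block is at least $(CY^3)^{-1}I$, the $sy$ block has norm at most $C/R$, and the $ss$ block is at least $(\alpha/R-CY/R^2)I$. The Schur complement is at least $(\alpha/R-CY^3/R^2)I$, which is positive for large $R$. Thus $F_i$ is convex on $\mathcal D'$.

Extend $F_i$ to $\mathbb R^n$ as the supremum of its tangent planes over $\mathcal D'$ and the constant $\min_{\mathcal D'}F_i$. The extension is convex, $L_0$-Lipschitz and independent of $z$. For $x^0=(R\sigma^*,0,0)$ we have $F_i(x^0)-\inf F_i\le CR$, so we take $R$ proportional to $\Delta$.

Let $\mathcal D=\{\sigma\in\mathcal T,\ \|y\|\le Y\}$. For large $R$, its $\sqrt n$-neighborhood lies in the interior of $\mathcal D'$. Within distance $\sqrt n$ of $x\in\mathcal D$, the $s$-component of $\nabla F_i$ is $\alpha H(\sigma-b_i\mathbf 1)+o(1)$. Since $H\succeq I$,
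$$\mu_{\sqrt n}(x)\ge\tfrac12\alpha\operatorname{dist}(\mathcal T,\mathbb R\mathbf 1)\qquad(x\in\mathcal D).$$
It remains to show that the iterates stay in $\mathcal D$. In Steps 2 and 3 we fix the current iterate $x\in\mathcal D$, and all estimates are uniform in $x$.

*Step 2: the weights.* Suppose that $\|y\|\le\alpha$. Since $\chi$ is even, $\psi$ is odd, and both are Lipschitz,
$$A_i(X)=\sum_lS_{li}(\sigma)\psi(X_{y,l})+E_i(X),\qquad|E_i(X)|\le C(\alpha\|X_s\|+\|y\|)+o(1).$$
Thus $\mathbb EE_i^2\le C\alpha^2$. Isotropy gives $\|\mathbb E[E_iX]\|^2\le\mathbb EE_i^2$. Using $\|X\|^2=n$ and (4.3), we obtain
$$\mathbb E\|\mathcal G[E_i]\|^2\le(1+n/N)\,\mathbb EE_i^2\le C\gamma^2n/N.\tag{4.6}$$

Put $U_l=\mathcal G[\psi(X_{y,l})]$ and $\psi_l^j=\psi(X^j_{y,l})$. Then
$$\frac Nn\langle U_l,U_{l'}\rangle=\frac1N\sum_j\psi_l^j\psi_{l'}^j+\frac1{nN}\sum_{j\ne j'}\langle\psi_l^jX^j,\psi_{l'}^{j'}X^{j'}\rangle .$$
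By (4.4) and sign symmetry, the first term has mean $1$ if $l=l'$ and mean $0$ otherwise. Its variance is at most $C/N$.

For the same reasons, $\mathbb E[\psi_l^jX^j]=0$. The summands of the second term are therefore centered, and they are uncorrelated unless their unordered index pairs coincide. Each has second moment at most $Cn$, by the Cauchy–Schwarz inequality and $\mathbb E\langle X^1,X^2\rangle^4\le3n^2$. So the second term has second moment at most $C/n$.

Combining these estimates with (4.6) gives
$$\mathbb E\Big\|\frac NnG^\top G-S(\sigma)^\top S(\sigma)\Big\|\le C(\gamma+n_0^{-1/2}).$$
Define $\theta=-\operatorname{sign}\langle c,\sigma\rangle$ if $|\langle c,\sigma\rangle|\ge\zeta$, and $\theta=\langle b,\mathbb E\lambda\rangle$ otherwise. By scale invariance and continuity at $M^\pm$, we can fix $\gamma$ so that, for all large $n_0$,
$$|\langle b,\mathbb E\lambda\rangle-\theta|\,\|H\mathbf 1\|\le\zeta/4\qquad\text{whenever }\|y\|\le\alpha .$$
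Put $\omega=\min\{1,\|y\|\}$. The left side is always bounded, so throughout $\mathcal D$,
$$|\langle b,\mathbb E\lambda\rangle-\theta|\,\|H\mathbf 1\|\le\zeta/4+C\omega^2/\alpha^2.\tag{4.7}$$

*Step 3: the direction.* Almost all of the estimation error lies in the irrelevant $z$-coordinates. Indeed, $|A_i(X)|\le L_0\|X_{s,y}\|$, so the $(s,y)$-component of each $g_i$ has variance at most $C/N$. Whatever the dependence of $\lambda$ on the sample,
$$\mathbb E\Big\|\Big(d-\sum_i\lambda_i\nabla F_i^\delta(x)\Big)_{s,y}\Big\|^2\le C/N.\tag{4.8}$$
Since $\nabla_sF_i^\delta=\alpha H(\sigma-b_i\mathbf 1)+o(1)$, the vector $e=-d_s/\alpha-H(\theta\mathbf 1-\sigma)$ satisfies, for large $R$,
$$\|\mathbb Ee\|\le\frac\zeta4+\frac C{\alpha\sqrt N}+\frac{C\omega^2}{\alpha^2}.\tag{4.9}$$

Next, $\partial_{y_l}F_i^\delta(x)=\varphi_{li}(y_l)+o(1)$, where
$$\varphi_{li}(t)=\mathbb E\,(\chi'+S_{li}(\sigma)\psi')(t+Z)$$
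and $Z$ is one coordinate of a uniform point of $\sqrt n\,\mathbb B$. Symmetry gives $\mathbb E\chi'(Z)=0$. Lemma 3.1 and (4.4) give $\mathbb E\psi'(Z)=\mathbb E[\psi(X_1)X_1]=0$. Hence $\varphi_{li}(0)=0$.

By (4.5) and $\mathbb EZ^2\le1$, the function $\varphi_{li}$ is increasing, with derivative at least $1/50$ on $[-1,1]$. Also $|\varphi_{li}(t)|\le C\min\{1,|t|\}$. For $V(y)=\sqrt{1+\|y\|^2}$ it follows that
$$\langle\nabla V(y),\nabla_yF_i^\delta\rangle\ge c_1\omega^2-o(1),\qquad\|\nabla_yF_i^\delta\|\le C\omega+o(1).$$
Now use $\|\nabla V\|\le\omega$, $\nabla^2V\preceq I$ and (4.8). For large $R$,
$$\begin{aligned}\mathbb EV(y-\eta d_y)-V(y)&\le-\eta\big(c_1\omega^2-C\omega/\sqrt N-o(1)\big)+C\eta^2(\omega^2+1/N)\\&\le-\eta(c_2\omega^2-C/N).\end{aligned}\tag{4.10}$$
The last step requires $\eta$ to be below a constant. We ensure this by enlarging the bound $L_0$ used in the normalization, which changes neither the functions nor the estimates above.

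*Step 4: the trajectory.* Consider the four scalar martingales obtained by conditionally centering the increments of $V(y^k)$ and of the three coordinates of $s^k$. Their $j$th increments are bounded by $2nL_0\eta_j$. For an interval $I$ of indices, write $D_I=\sum_{j\in I}\eta_j$.

Let $\mathcal E$ be the event that each martingale changes by at most $Y/N$ over every interval $I\subset[0,K)$ with $D_I\le Y+1$. If such an interval starts at $k$, then $\sum_I\eta_j^2\le2Y\eta_k$. The maximal Azuma inequality therefore gives
$$\mathbb P(\mathcal E^c)\le8\sum_{k<K}\exp\Big(-\frac Y{16N^2n^2L_0^2\eta_k}\Big),$$
which has the asserted form. On $\mathcal E$, splitting an arbitrary interval into pieces bounds each martingale change by $(D_I+Y)/N$.

Assume that $\mathcal E$ holds and that $x^0,\dots,x^{l-1}\in\mathcal D$, where $l\le K$. For $I=[k,k')\subset[0,l)$, inequality (4.10) gives
$$V(y^{k'})+c_2\sum_{j\in I}\eta_j\omega_j^2\le V(y^k)+CD_I/N+Y/N.\tag{4.11}$$
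If $\|y^l\|>1$, let $k$ be the least index such that $\|y^j\|>1$ for all $k\le j\le l$. Then $V(y^k)\le2+nL_0$, and $\omega_j=1$ on $[k,l)$. For large $n_0$ and $R$, (4.11) yields $\|y^l\|\le2+nL_0+Y/N\le Y$.

Inequality (4.11) also gives $\sum_I\eta_j\omega_j^2\le C(Y+D_I/N)$. The sequence $\sigma^k$ has the form required by Lemma 4.4, with $h_k=\alpha\eta_k/R$, and conditions (i) and (ii) hold. By (4.9) and the martingale bounds,
$$\Big\|\sum_Ih_je^j\Big\|\le\Big(\frac\zeta4+\frac C{\alpha\sqrt N}+\frac C{\alpha^2N}\Big)\sum_Ih_j+\frac{CY}{\alpha R}.$$
By (4.3), this implies (iii) for large $n_0$ and $R$. Thus $\sigma^l\in\mathcal T$ and $x^l\in\mathcal D$. Induction on $l$ finishes the proof. □

**Corollary 4.6.** Use the minimum-norm rule, and let $c_0,n_0$ be as in Theorem 4.5. Let $n\ge n_0$ and $\epsilon\le c_0L/4$, and let $\Delta$ be sufficiently large in terms of $m,n,L,\delta,\epsilon$. Call a choice of $N\ge n_0$, $K$ and a constant stepsize $\eta\le\delta/(2L\sqrt n)$ *successful* if
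$$\frac1K\sum_{k<K}\mathbb E\mu_\delta(x^k)\le\epsilon$$
on every problem (2.1) with $\max_i(F_i(x^0)-\inf F_i)\le\Delta$. The least number $2NK$ of evaluations of $F$ over successful choices is
$$\Theta\Big(\frac{n^{3/2}L^3\Delta}{\delta\epsilon^4}\Big),$$
with constants depending only on $m$.

*Proof.* The upper bound follows from Theorem 4.2 with the largest admissible stepsize.

For the finitely many $N$ with $n_0\le N\le c_0^2nL^2/(16\epsilon^2)$, the level in Theorem 4.5 is at least $4\epsilon$. Success then requires $K$ to be exponential in $\Delta^{1/4}$, which exceeds the claimed bound for large $\Delta$.

For larger $N$, take $x^0=0$ and let every objective equal $4\epsilon\max\{x_1,-\Delta/(4\epsilon)\}$. Then $-x_1^k\ge0$ and $\mathbb E[-x_1^k]\le4\epsilon\eta k$. If $\Delta\ge8\epsilon\delta$, we have $\mu_\delta(x^k)=4\epsilon$ unless $-x_1^k\ge\Delta/(8\epsilon)$. By Markov's inequality, success requires $K\ge\Delta/(64\eta\epsilon^2)$. Multiplying the bounds on $N$ and $K$ proves the claim. □

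## 5. A Method with One Direction per Step

We now choose the weights from the accumulated changes of the objectives, and we allow a weaker oracle. Suppose that $F_i(x)=\mathbb E f_i(x,\xi)$, where every $f_i(\cdot,\xi)$ is $L$-Lipschitz. A *query* returns the vectors $f(x,\xi)$ and $f(x',\xi)$ at two chosen points, for a fresh sample $\xi$. Exact evaluation is a special case. Write $f_\lambda=\sum_i\lambda_if_i$ and
$$\Delta_*=\sup_x\min_i\big(F_i(x^0)-F_i(x)\big)\le\min_i\big(F_i(x^0)-\inf F_i\big).$$

The inner loop below is that of [5, 12]. The outer loop uses exponential weights [2, 9]; weights driven by observed decreases also appear in [14]. We tie both the temperature $B_j$ and the stage length $r_j$ to the distance already allotted. This lets the weights stay fixed during a stage while the accumulated decrease pays for any imbalance.

> **Algorithm 2: Gradient-free Pareto improvement**
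>
> **Input:** $x^0$, $\delta>0$, $0<\epsilon\le L$, $p\in(0,1)$. Set $\rho=\epsilon\delta/(64L)$, $v^0=0\in\mathbb R^m$, $s_0=0$.
>
> **for** $j=0,1,\dots$ **do**
> 1. Set
> $$B_j=\frac{\epsilon(\delta+s_j)}{32\ln m},\quad r_j=\min\Big\{\frac\delta4,\frac{\epsilon B_j}{8L^2}\Big\},\quad T=\Big\lceil\frac{C_0L^2}{\epsilon^2}\Big(n+\ln\frac{m(j+2)}p\Big)\Big\rceil,$$
> and let $\lambda^j\in\triangle$ have entries proportional to $\exp(v_i^j/B_j)$.
> 2. Set $z_0=x^j$ and $u_1=0$. For $t=1,\dots,T$, draw independently a sample $\xi_t$, a uniform unit vector $w_t$ and a uniform $\tau_t\in[0,1]$. Set
> $$y_t=z_{t-1}+\tau_t\tfrac{r_j}Tu_t,\qquad z_t=z_{t-1}+\tfrac{r_j}Tu_t,$$
> $$g_t=g_\rho(f_{\lambda^j}(\cdot,\xi_t),y_t,w_t),\qquad u_{t+1}=\operatorname{proj}_{\mathbb B}\Big(u_t-\frac{g_t}{L\sqrt{nT}}\Big).$$
> 3. If $\|\frac1T\sum_tg_t\|\le\epsilon/2$, stop. Return $(x^0,\lambda^j)$ if $s_j\le\delta/2$, and $(x^j,\lambda^j)$ otherwise.
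> 4. Set $x^{j+1}=z_T$ and $s_{j+1}=s_j+r_j$. Let $v^{j+1}-v^j$ be the average of $T$ independent copies of $f(x^{j+1}+\rho u,\xi)-f(x^j+\rho u,\xi)$, with $u$ uniform on $\mathbb B$.

**Theorem 5.1.** Suppose that $\Delta_*<\infty$, and let $C_0$ be a sufficiently large universal constant. Put
$$Q=\frac{256L^2\ln m}{\epsilon^2},\qquad J=3+\frac{128\Delta_*}{\delta\epsilon}+2Q\ln Q .$$
With probability at least $1-p$, Algorithm 2 returns $(\hat x,\hat\lambda)$ such that
$$F_i(\hat x)\le F_i(x^0)\ \text{ for all }i,\qquad\nu_\delta(\hat x,\hat\lambda)\le\epsilon,$$
after $O\big(JL^2\epsilon^{-2}(n+\ln(mJ/p))\big)$ queries. Unless $\hat x=x^0$, every objective decreases strictly.

*Proof.* Put $P_i=F_i^\rho-F_i^\rho(x^0)$ and $P=(P_1,\dots,P_m)$. Fix a stage $j$, condition on its past, and abbreviate $\lambda=\lambda^j$, $r=r_j$ and $\bar g=\frac1T\sum_tg_t$.

Given the past and $y_t$, the mean of $g_t$ is $\nabla F_\lambda^\rho(y_t)$. Averaging also over $\tau_t$ shows that the conditional mean of $\langle g_t,u_t\rangle$ is $\frac Tr(F^\rho_\lambda(z_t)-F^\rho_\lambda(z_{t-1}))$. Moreover, the regret bound for projected online gradient descent gives
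$$\sum_t\langle g_t,u_t\rangle\le-T\|\bar g\|+\frac{L\sqrt{nT}}2+\frac{\sum_t\|g_t\|^2}{2L\sqrt{nT}} .$$

Apply Lemma 3.2 for each of these two filtrations. Apply Hoeffding's inequality to the differences in step 4, whose entries are bounded by $Lr$. For large $C_0$, the following hold except with probability $p/((j+1)(j+2))$, the third whenever step 4 is executed:
$$\Big\|\bar g-\frac1T\sum_t\nabla F_\lambda^\rho(y_t)\Big\|\le\frac\epsilon2,\tag{5.1}$$
$$\langle\lambda,P(z_T)-P(x^j)\rangle\le-r\|\bar g\|+\frac{\epsilon r}8,\tag{5.2}$$
$$\big\|v^{j+1}-v^j-P(x^{j+1})+P(x^j)\big\|_\infty\le\frac{\epsilon r}{16}.\tag{5.3}$$
With probability at least $1-p$, they hold at every stage. We work on this event.

Let $\Phi_B(v)=B\ln\sum_ie^{v_i/B}$, so that $\Phi_B(v)\ge\max_iv_i$. If stage $j$ does not stop, then (5.2) and (5.3) give $\langle\lambda^j,v^{j+1}-v^j\rangle\le-5\epsilon r_j/16$. Since $\|v^{j+1}-v^j\|_\infty\le Lr_j$, Hoeffding's lemma yields
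$$\Phi_{B_j}(v^{j+1})-\Phi_{B_j}(v^j)\le-\frac{5\epsilon r_j}{16}+\frac{L^2r_j^2}{2B_j}\le-\frac{\epsilon r_j}4 .$$
The derivative of $\Phi_B(v)$ in $B$ is an entropy, and so is at most $\ln m$. Replacing $B_j$ by $B_{j+1}$ therefore costs at most $\epsilon r_j/32$. As $\Phi_{B_0}(0)=\epsilon\delta/32$, we obtain
$$\max_iv_i^j\le\frac\epsilon{32}(\delta-7s_j).$$
Summing (5.3) and using $2\rho L=\epsilon\delta/32$, we conclude that every stage reached satisfies
$$\max_i\big(F_i(x^j)-F_i(x^0)\big)\le\frac\epsilon{32}(2\delta-5s_j).\tag{5.4}$$
If $s_j>\delta/2$, the right side is less than $-\epsilon s_j/32$. This proves the assertions about the objective values. It also shows that $s_j\le\max\{\delta/2,32\Delta_*/\epsilon\}$.

We have $r_j=\min\{\delta/4,(\delta+s_j)/Q\}$. While the second term is the smaller, $\delta+s_j=\delta(1+1/Q)^j<Q\delta/4$, so there are at most $2Q\ln Q$ such stages. Every other completed stage increases $s_j$ by $\delta/4$. The algorithm therefore stops within $J$ stages, each using at most $2T$ queries.

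In the last stage, $\|y_t-\hat x\|\le3\delta/4$ and $\rho\le\delta/64$. By Lemma 3.1, every $\nabla F^\rho_{\hat\lambda}(y_t)$ belongs to $\partial_\delta F_{\hat\lambda}(\hat x)$. Their average has norm at most $\epsilon$, by (5.1) and the stopping test. □

Up to logarithmic factors, the number of queries is
$$\frac{nL^2\Delta_*}{\delta\epsilon^3}+\frac{nL^4}{\epsilon^4}.$$
For $\delta\le\epsilon\Delta_*/L^2$, the first term dominates. It is the single-objective bound of [12], and it is smaller than the bound of Corollary 4.6 by a factor of order at least $\sqrt n\,L/\epsilon$.

## 6. Conclusion

In the parameter range of Theorem 4.5, computing adaptive weights from the Gram matrix of two-point estimates costs order $nL^2/\epsilon^2$ directions per iteration, even for convex objectives with exact values. Computing them from accumulated decreases removes this cost, protects every objective, and certifies stationarity for an explicit weighted sum. The lower bound does not cover $n<n_0$, $N<n_0$, or stepsizes above $\delta/(L\sqrt n)$. We have also not determined whether the additive term $nL^4\epsilon^{-4}$ in Theorem 5.1 is necessary.
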